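# Sample Complexity of the Potential in Quadratic Incomplete Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete transport (IT) moves a source measure $\mathbb P$ into a target capacity $w\mathbb Q$. Its dual potential is trained by neural IT solvers and has been proposed as an outlier score. We determine, up to a logarithm, how well it can be learned from $n$ source and $m$ target samples. The cost is quadratic, the supports are compact in $\mathbb R^d$, and the $L^1(w\mathbb Q)$ error is averaged over $w\in[W,2W]$ with $W\ge2$. For $d\ge5$ the minimax error is of order $N^{-1/d}$, where $N=\min(n,m/W)$. The lower bound holds for all $d\ge3$. It extends to the Kantorovich potentials of ordinary optimal transport between densities bounded above and below on boxes. The upper bound needs no regularity of the measures.

## 1 Introduction

Gazdieva, Korotin, Selikhanovych and Burnaev [1] approach unpaired domain translation through IT. Their algorithm learns a map together with a **potential** $f\le0$, the multiplier of the capacity constraint. They show that $f$ vanishes on the unused part of the target and suggest it as an outlier score [1, Proposition 4]. They also suggest that a large weight $w$ may call for more data [1, Appendix A]. Their theorems concern the true measures and contain no finite-sample statement.

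How accurately can **any** method learn the potential? For densities that are only bounded above and below, the familiar rates from $N$ samples are $N^{-1/d}$ for the map and $N^{-2/d}$ for the cost. The potential is one derivative smoother than the map, so one might expect $N^{-2/d}$. We show that this is impossible.

**Contributions.** For the quadratic cost and $d\ge3$, we construct measures on which every estimator has weight-averaged error at least of order $N^{-1/d}(\log N)^{-1+1/d}$, with $N=\min(n,m/W)$ (§3.2). For $d\ge5$, a thresholded maximizer of the empirical dual objective attains $N^{-1/d}$ for all compactly supported measures (§3.3). The upper bound rests on a fact valid for every continuous cost on compact spaces: for $w>1$, the scalar curve $w\mapsto\mathrm{Cost}_w$ determines the diameter of the set of near-optimal potentials, up to a factor 2 in the tolerance (§3.1).

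**Notation.** The spaces $\mathcal X,\mathcal Y$ are compact metric spaces, the cost $c$ is continuous, and $M=\max c-\min c$. The set of continuous $f\le0$ on $\mathcal Y$ is $\mathcal F$. We write $\sharp$ for the pushforward and $\mathbb P_n,\mathbb Q_m$ for the empirical measures of independent i.i.d. samples. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,\mathcal X,\mathcal Y$.

## 2 Background on Incomplete Transport

**Primal problem.** For probability measures $\mathbb P,\mathbb Q$ and $w\ge1$, put
$$\mathsf C(w)=\mathrm{Cost}_w(\mathbb P,\mathbb Q)=\min\Big\{\int c\,d\gamma:\ \gamma_x=\mathbb P,\ \gamma_y\le w\mathbb Q\Big\},$$
where $\gamma_x,\gamma_y$ are the marginals of the plan $\gamma$. The case $w=1$ is optimal transport (OT). The *cost curve* $\mathsf C$ is convex and non-increasing [1, Theorem 2].

**Dual problem.** With $f^c(x)=\min_y\{c(x,y)-f(y)\}$, it holds [1, Theorem 4] that
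$$\mathsf C(w)=\max_{f\in\mathcal F}J_w(f),\qquad J_w(f)=\int f^c\,d\mathbb P+w\int f\,d\mathbb Q .$$
A maximizer $f_w$ is an *IT potential*. The *gap* of $f\in\mathcal F$ is $\mathsf C(w)-J_w(f)$.

## 3 Main Results

We first identify the sense in which the potential can be learned (§3.1). We then give the lower bound (§3.2) and an estimator that nearly attains it (§3.3). All proofs are in Appendix B.

### 3.1 Link between the Potential and the Cost Curve

**Proposition 1 (No uniform guarantee at a prescribed weight).** *Let $w>1$ and $\Delta=c(x,y_2)-c(x,y_1)>0$ for some $x,y_1,y_2$. For $\mathbb P=\delta_x$, every $m$ and every estimator $g$, we have $\sup_{\mathbb Q}\mathbb E\,w\|g-f_w\|_{L^1(\mathbb Q)}\ge\Delta/2$.*

In this example $w$ lies next to a kink of $\mathsf C$. The shape of $\mathsf C$ turns out to control the whole dual problem. Let $\sigma_w(\varepsilon)$ be the length of the interval
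$$\partial_\varepsilon\mathsf C(w)=\{p:\ \mathsf C(w')\ge\mathsf C(w)+p(w'-w)-\varepsilon\ \text{ for all }w'\ge1\}.$$

**Theorem 1 (The cost curve controls near-optimal potentials).** *Let $w>1$, and let $\mathcal F_w(\varepsilon)$ be the set of $f\in\mathcal F$ with gap at most $\varepsilon$. For $\varepsilon>0$,*
$$\sigma_w(\varepsilon)\le\operatorname{diam}_{L^1(\mathbb Q)}\mathcal F_w(\varepsilon)\le\sigma_w(2\varepsilon).$$
*For $\varepsilon\ge0$ and $f\in\mathcal F_w(\varepsilon)$, we have $\int f\,d\mathbb Q\in\partial_\varepsilon\mathsf C(w)$ and $\|f-f_w\|_{L^1(\mathbb Q)}\le\sigma_w(\varepsilon)$.*

Hence, outside a countable set of weights, $f_w$ is unique in $L^1(\mathbb Q)$, depends continuously on $w$, and satisfies
$$\mathsf C'(w)=\int f_w\,d\mathbb Q.\tag{1}$$
For a measurable family $g=(g_w)$ we can therefore define
$$\mathrm{Err}_W(g)=\frac1W\int_W^{2W}w\,\|g_w-f_w\|_{L^1(\mathbb Q)}\,dw .$$
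The factor $w$ gives the natural scale, because $f_w$ is non-zero on a set of mass at most $1/w$ (Lemma 1).

**Corollary 1 (Typical weights are well conditioned).** *Let $W\ge2$. If the gaps of $g_w\in\mathcal F$ have average $\varepsilon$ over $[W,2W]$, then $\mathrm{Err}_W(g)\le12\sqrt{M\varepsilon}+16\varepsilon$.*

### 3.2 Lower Bound for All Estimators

From now on $c(x,y)=\frac12|x-y|^2$ on $\mathbb R^d$.

**Theorem 2 (Lower bound for IT potentials).** *Let $d\ge3$, $\mathcal X=[-6,0]\times[0,1]^{d-1}$ and $\mathcal Y=[1,8]\times[0,1]^{d-1}$. There are $B,N_0$, depending only on $d$, with the following property. If $W\ge2$ and $N=\min(n,m/W)\ge N_0$, then every estimator $g$ satisfies*
$$\sup_{\mathbb P,\mathbb Q}\ \mathbb E\,\mathrm{Err}_W(g)\gtrsim N^{-1/d}(\log N)^{-1+1/d}.$$
*The supremum is over $\mathbb P$ with density in $[1/B,B]$ on $\mathcal X$ and $\mathbb Q$ with density in $[1/(BW),B]$ on $\mathcal Y$. The bound persists if the estimator knows $\mathbb P$ when $N=m/W$, or knows $\mathbb Q$ when $N=n$.*

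The idea is to give both densities stripes of wavelength about $r$. Changing $w$ slides one pattern across the other, which puts a ripple of height $r^2$ and wavelength $r$ on the cost as a function of $\log w$. By (1), the potential carries a ripple of height $r$.

We then shift the stripes of one measure, cell by cell, by random numbers of half-wavelengths. Even shifts and odd shifts produce different ripples, but the samples cannot reveal the parity. The contributions of all cells have the same sign, so they add up to an error of order $r$.

**Corollary 2 (Lower bound for ordinary OT).** *Let $d\ge3$ and $w=1$. Let $\mathbb P,\mathbb Q$ have densities in $[1/B,B]$ on $\mathcal X$ and $\mathcal X+7e_1$. Suppose that either one of them is known and the other is observed through $N\ge N_0$ samples. Normalize the Kantorovich potential on $\mathcal X+7e_1$ by $\int f\,dy=0$. Then every estimator of $f$ has worst-case expected $L^1(dy)$ error $\gtrsim N^{-1/d}(\log N)^{-1+1/d}$.*

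Since either measure may be the known one, this includes the Brenier potential of a known source.

### 3.3 An Estimator Attaining the Exponent

For each $w$, choose measurably a maximizer $f$ of the dual problem for $(\mathbb P_n,\mathbb Q_m)$. Extend and threshold it:
$$\hat f_w(y)=\min\Big\{0,\ \min_{x\in\mathcal X}\big[c(x,y)-f^c(x)\big]\Big\},\qquad g_w=\min\big\{0,\ \hat f_w+4(W/m)^{2/d}\big\}.\tag{2}$$

**Theorem 3 (Upper bound without regularity).** *Let $d\ge5$, let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact, and let $2\le W\le m$. For all $\mathbb P,\mathbb Q$ and $w\in[W,2W]$, the expected gap of $g_w$ is $O(N^{-2/d})$, where $N=\min(n,m/W)$. Consequently $\mathbb E\,\mathrm{Err}_W(g)\lesssim N^{-1/d}$.*

The exponent for the gap is optimal too. By Theorem 2, Corollary 1 and Jensen's inequality, every $\mathcal F$-valued estimator has worst-case expected average gap $\gtrsim N^{-2/d}(\log N)^{-2+2/d}$.

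## 4 Related work

**Statistical OT.** Minimax lower bounds are known for maps [8], for costs [11, 12], and for transport-growth pairs in smooth unbalanced OT [13]. The empirical IT cost is studied in [15]. The usual constructions for maps perturb the potential by bumps of width $h$ with bounded Hessian. Such bumps change its values by only $h^2$, which leads to the exponent $2/d$. We know of no earlier lower bound with exponent $1/d$ for potentials.

**Rates for potentials.** González-Sanz, Mordant and Sheng [6] obtain rates for empirical Brenier potentials that are faster than those inherited from map estimates. Corollary 2 shows that no polynomial gain over $N^{-1/d}$ holds uniformly over densities that are only bounded above and below.

**Stability and uniqueness.** Delalande and Mérigot [4] prove square-root stability of potentials for a source density bounded above and below on a convex set. Ford [5] bounds the diameter of the set of optimal potentials when one support is almost connected. Theorem 1 and Corollary 1 use the weight parameter in place of geometric assumptions.

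## 5 Potential Impact

**Data requirements.** For $d\ge5$, worst-case averaged accuracy $\varepsilon$ takes about $\varepsilon^{-d}$ source samples and $W\varepsilon^{-d}$ target samples, up to logarithms. This quantifies the concern about unused samples in [1]. No architecture or optimizer can improve these exponents without further assumptions on the data.

**Choosing the weight.** By Theorem 1, a small gap certifies the outlier score precisely when the cost curve bends little near $w$.

## A Limitations

**Remaining gaps.** The two bounds differ by a factor $(\log N)^{1-1/d}$. We prove no matching upper bound for $d\le4$.

**Worst case.** The hard measures depend on $N$, and their densities are not uniformly continuous as $N$ grows. Smoother classes may allow faster rates. The factor $W$ uses a target density of order $1/W$ near the source.

**Scope.** The results concern potentials, and Theorem 3 assumes exact maximization. We do not analyse neural training.

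## B Proofs

### B.1 The cost curve

**Lemma 1.** *For $w>1$, we have $\mathbb Q(f_w<0)\le1/w$, and $f_w\ge-M$ holds $\mathbb Q$-a.e.*

*Proof.* For $t>0$, the function $g=\min(f_w+t,0)$ satisfies $g^c\ge f_w^c-t$. Optimality of $f_w$ gives $w\int\min(t,|f_w|)\,d\mathbb Q\le t$. Divide by $t$ and let $t\downarrow0$.

In particular $f_w$ vanishes somewhere, so $f_w^c\le\max c$. Thus $\max(f_w,-M)$ has the same $c$-transform as $f_w$. By optimality the two functions agree $\mathbb Q$-a.e. ∎

**Proof of Proposition 1.** For small $\delta>0$, let $\mathbb Q_\pm$ give mass $(1\pm\delta)/w$ to $y_1$ and the rest to $y_2$. Under $\mathbb Q_+$, Lemma 1 gives $f_w(y_1)=0$. Under $\mathbb Q_-$, both points receive mass and $y_2$ has spare capacity. Complementary slackness then gives $f_w(y_2)=0$ and $f_w(y_1)=-\Delta$.

The two losses of any $g$ thus sum to at least $(1-\delta)\Delta$. The total variation distance between the two sample laws tends to zero with $\delta$. ∎

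**Proof of Theorem 1.** If $f\in\mathcal F_w(\varepsilon)$, then
$$\mathsf C(w')\ge J_{w'}(f)\ge\mathsf C(w)-\varepsilon+(w'-w)\int f\,d\mathbb Q,$$
so $\int f\,d\mathbb Q\in\partial_\varepsilon\mathsf C(w)$.

Write $\vee,\wedge$ for the pointwise maximum and minimum. We have $(f\vee g)^c=f^c\wedge g^c$ and $(f\wedge g)^c\ge f^c\vee g^c$. Hence
$$J_w(f\vee g)+J_w(f\wedge g)\ge J_w(f)+J_w(g).\tag{3}$$
If $f,g$ have gaps $\varepsilon_1,\varepsilon_2$, then $f\vee g$ and $f\wedge g$ both have gap at most $\varepsilon_1+\varepsilon_2$. Therefore
$$\|f-g\|_{L^1(\mathbb Q)}=\int f\vee g\,d\mathbb Q-\int f\wedge g\,d\mathbb Q\le\sigma_w(\varepsilon_1+\varepsilon_2),$$
which gives both upper bounds.

For the lower bound, define for $p\le0$
$$\Psi(p)=\sup\Big\{\int f^c\,d\mathbb P:\ f\in\mathcal F,\ \int f\,d\mathbb Q=p\Big\}.$$
This function is concave, and it is finite because $f^c\le\max c-p$. Subtracting a constant from $f$ shows that $\Psi(p-t)\ge\Psi(p)+t$ for $t>0$. So at each $p<0$ it has a supergradient $-w'$ with $w'\ge1$, and duality gives $\mathsf C(w')=\Psi(p)+w'p$. If also $p\in\partial_\varepsilon\mathsf C(w)$, then
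$$\Psi(p)+wp=\mathsf C(w')-p(w'-w)\ge\mathsf C(w)-\varepsilon.$$

For each $\delta>0$ there is thus an $f$ with integral $p$ and gap at most $\varepsilon+\delta$. By concavity, $(\varepsilon f+\delta f_w)/(\varepsilon+\delta)\in\mathcal F_w(\varepsilon)$, and its integral tends to $p$ as $\delta\downarrow0$. Since $\mathsf C$ is bounded, $\partial_\varepsilon\mathsf C(w)\subset(-\infty,0]$. So the diameter is at least the length of this interval. ∎

**Bibliographical remark.** Inequality (3) is the known submodularity of the Kantorovich dual. It underlies the comparison principles of [9], which follow Topkis [14]. Generic uniqueness of prices in assignment markets appears in [7]. What we add is the two-sided quantitative bound through $\mathsf C$.

**Proof of Corollary 1.** Let $\delta=\eta W$ with $0<\eta\le1/4$, and let $\varepsilon_w$ be the gap of $g_w$. Taking $w'=w\pm\delta$ in the definition of $\partial_\varepsilon\mathsf C$ gives
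$$\delta\,\sigma_w(\varepsilon_w)\le\mathsf C(w+\delta)-2\mathsf C(w)+\mathsf C(w-\delta)+2\varepsilon_w .$$
The integral of the second difference over $[W,2W]$ telescopes. As $\mathsf C$ is non-increasing and convex, it is at most
$$\int_{W-\delta}^{W}\big(\mathsf C(w)-\mathsf C(w+\delta)\big)dw\le\frac{M\delta^2}{W-\delta-1}\le\frac{4M\delta^2}{W}.$$
Theorem 1 now gives $\mathrm{Err}_W(g)\le8M\eta+4\varepsilon/\eta$. Take $\eta=\min(1/4,\sqrt{\varepsilon/M})$, passing to the limit if $\varepsilon=0$. ∎

### B.2 The lower bound

Let $\kappa>0$ be a small constant, to be fixed in terms of $d$. Until then, no implicit constant depends on $\kappa$. Put
$$h=\big\lceil(N/\log N)^{1/d}\big\rceil^{-1},\qquad L=4\lceil\log N\rceil,\qquad r=\kappa h/L .$$
We parametrize the weights by $w=We^s$ with $s\in[0,\log2]$.

**Base measure.** Let $\rho$ have density $e^{\max(z_1,-5)}$ on $\mathcal X$. Then $\rho(z_1\le t)=e^t$ for $t\in[-5,0]$. Let $S$ be the increasing rearrangement of the first coordinate that pushes $\rho$ to $e^s\rho|_{\{z_1\le-s\}}$. The density of $\rho$ is non-decreasing and $S_1(z)\le z_1$, so $\partial_1S_1\ge e^{-s}$. Thus $S$ is Lipschitz and
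$$S=\nabla\varphi_S,\qquad DS\succeq\tfrac12I,\qquad S(z)=z-se_1\ \text{ on }\ T=\{-4\le z_1\le-1+s\}.\tag{4}$$

**Stripes.** Fix $\chi\in C_c^\infty(-4,-1)$ equal to 1 on $[-3.8,-1.2]$. Put
$$a(t)=-\kappa r^2\chi(t)\cos(t/r),\qquad\alpha=a',\qquad A(z)=z+\alpha(z_1)e_1 .$$
Then $\alpha=O(\kappa r)$, $\alpha'=O(\kappa)$, and $\alpha(t)=\kappa r\sin(t/r)$ on $[-3.8,-1.2]$. The map $A$ is a diffeomorphism of $\mathcal X$ that fixes all points with $z_1\notin(-4,-1)$.

**Hidden shifts.** Split $\Sigma=[-3,-2]\times[0,1]^{d-1}$ into $h^{-d}$ cells $y^j+[0,h]^d$. Fix $b\in C_c^\infty((0,1)^d)$ with $\partial_1b=\pi$ on some open set. For $\theta_j\in[-L/2,L/2]$, put
$$b_\theta(y)=rh\sum_j\theta_j\,b\Big(\frac{y-y^j}h\Big),\qquad H=\mathrm{id}+\nabla b_\theta .$$
For small $\kappa$, the map $H$ is a diffeomorphism that preserves each cell. By Legendre duality, $H^{-1}=\mathrm{id}+\nabla\tilde b_\theta$, where $\tilde b_\theta$ is supported inside the cells. Both $\beta=b_\theta$ and $\beta=\tilde b_\theta$ satisfy
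$$\nabla\beta=O(\kappa h),\qquad D^2\beta=O(\kappa),\qquad D^3\beta=O(\kappa/h).\tag{5}$$
The measure $\rho_\theta=H^{-1}\sharp\rho$ equals $\rho$ outside $\Sigma$. On $\Sigma$ its density is
$$q_\theta=e^{y_1+\partial_1b_\theta}\det(I+D^2b_\theta)=e^{y_1}(1+O(\kappa)).\tag{6}$$

**Instances.** There are two cases.

- *Hidden target*, used when $N=m/W$: take $\mathbb P=A\sharp\rho$, $\nu=A\sharp\rho_\theta$, $\tau=1$ and $\lambda(s)=e^s$.
- *Hidden source*, used when $N=n$: take $\mathbb P=A\sharp\rho_\theta$, $\nu=A\sharp\rho$, $\tau=-1$ and $\lambda(s)=1$.

In both cases,
$$\mathbb Q=\tfrac1W(\mathrm{id}+7e_1)\sharp\nu+\big(1-\tfrac1W\big)\,\mathrm{Unif}\big([7,8]\times[0,1]^{d-1}\big).$$
These measures satisfy the density bounds of Theorem 2. Write $\Gamma_\theta(s)=\mathsf C(We^s)$.

**Lemma 2 (Ripple on the cost curve).** *Uniformly in $\theta$ and $s$,*
$$\Gamma_\theta(s)=K(s)+\lambda(s)R_\theta(s)-\lambda(s)\frac{\kappa^2r^2}2\int_\Sigma\cos\Big(\frac{\partial_1b_\theta(y)+\tau s}r\Big)e^{y_1}dy+O(\kappa^3r^2).$$
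*Here $K$ does not depend on $\theta$, and $R_\theta$ is a quadratic polynomial with coefficients $O(1)$.*

*Proof.* **Step 1: a plan.** For a hidden target, let $V\sim\rho$ and $U=H^{-1}\circ S$. For a hidden source, let $V\sim\rho_\theta$ and $U=S\circ H$. Then $U=S+\nabla\beta$, with $\beta=\tilde b_\theta(\cdot-se_1)$ or $\beta=b_\theta$ respectively. In both cases $\beta$ is supported in $T$ and satisfies (5). Put
$$X=A(V),\qquad Y=A(U(V))+7e_1 .$$
Then $X\sim\mathbb P$ and $Y\sim w\mathbb Q|_{\{y_1\le7-s\}}$. Hence $\Gamma_\theta(s)\le\mathbb Ec(X,Y)$.

**Step 2: the plan is nearly a convex gradient.** Define on $\mathcal X$
$$\varphi(x)=\varphi_S(x)+\beta(x)+7x_1+a(U_1(x))-a(x_1),$$
so that
$$\nabla\varphi(x)=U(x)+7e_1+\alpha(U_1(x))\nabla U_1(x)-\alpha(x_1)e_1 .$$
The terms containing $a$ or $\beta$ vanish outside $T$. On $T$ we have $DU=I+O(\kappa)$ and $D^2U=O(\kappa/h)$. Thus $D^2\varphi=DS+O(\kappa)\succeq\frac14I$ almost everywhere.

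If $V\notin T$, then $X=V$ and $Y=\nabla\varphi(X)$. If $V\in T$, then $X\in T$ and $X-V=\alpha(V_1)e_1=O(\kappa r)$. It follows that
$$U(X)=U(V)+\alpha(V_1)e_1+O(\kappa^2r),\qquad\alpha(X_1)=\alpha(V_1)+O(\kappa^2r),$$
$$\alpha(U_1(X))\nabla U_1(X)=\alpha(U_1(V))e_1+O(\kappa^2r).$$
So $\nabla\varphi(X)=Y+O(\kappa^2r)$ for every $V$.

**Step 3: a dual certificate.** Put $u(x)=\frac12|x|^2-\varphi(x)$ and $f_0(y)=\min_{x\in\mathcal X}[c(x,y)-u(x)]$. The minimized function is $\frac14$-strongly convex in $x$, with gradient $\nabla\varphi(x)-y$. Therefore
$$u(X)+f_0(Y)\ge c(X,Y)-2|\nabla\varphi(X)-Y|^2\ge c(X,Y)-O(\kappa^4r^2).\tag{7}$$

The function $f_0$ increases in $y_1$, since $y_1>x_1$ on $\mathcal X\times\mathcal Y$. At $y=(7-s,y')=\nabla\varphi(0,y')$, the minimizer is $x=(0,y')$. As $u(0,y')$ does not depend on $y'$, the function $f_0$ equals a constant $k$ on $\{y_1=7-s\}$.

So $f=\min(f_0-k,0)$ equals $f_0-k$ on $\{y_1\le7-s\}$ and vanishes elsewhere. Also $f^c\ge u+k$. Hence $J_w(f)\ge\mathbb E[u(X)+f_0(Y)]$, and (7) yields
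$$\Gamma_\theta(s)=\mathbb Ec(X,Y)+O(\kappa^4r^2).$$

**Step 4: the cost of the plan.** Let $y=U(V)$ for a hidden target and $y=V$ for a hidden source. The event $y\notin\Sigma$ contributes an amount independent of $\theta$. On $\Sigma$ the variable $y$ has density $\lambda(s)q_\theta$. With $\bar\alpha=\alpha(H_1(y)+\tau s)$, we have there
$$\tau(Y-X)=\tau(7-s)e_1-\nabla b_\theta(y)+\alpha(y_1)e_1-\bar\alpha e_1 .$$
Thus $c(X,Y)$ is the sum of four terms:
$$\tfrac12\big|\tau(7-s)e_1-\nabla b_\theta+\alpha(y_1)e_1\big|^2+\big[\tfrac12\bar\alpha^2-\tau(7-s)\bar\alpha\big]+\bar\alpha\,\partial_1b_\theta-\bar\alpha\,\alpha(y_1).$$
We integrate each against $q_\theta$ over $\Sigma$.

The first term gives $R_\theta(s)$. The second is a function of $H(y)$, and $H\sharp\rho_\theta=\rho$, so its integral does not depend on $\theta$.

In the third term, substitute $z=H(y)$ to obtain
$$-\kappa r\int_\Sigma\sin\Big(\frac{z_1+\tau s}r\Big)\,\partial_1\tilde b_\theta(z)\,e^{z_1}dz .$$
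Two integrations by parts and (5) bound this by $O(\kappa r\cdot r^2\cdot\kappa/h)$. This is $O(\kappa^3r^2)$, because $r\le\kappa h$.

By (6), the fourth term gives
$$-\frac{\kappa^2r^2}2\int_\Sigma\Big[\cos\Big(\frac{\partial_1b_\theta+\tau s}r\Big)-\cos\psi\Big]e^{y_1}dy+O(\kappa^3r^2),\qquad\psi=\frac{2y_1+\partial_1b_\theta+\tau s}r .$$
Since $\frac r2\partial_1\psi=1+O(\kappa)$, we have $\cos\psi=\frac r2\partial_1(\sin\psi)+O(\kappa)$. One integration by parts gives $\int_\Sigma e^{y_1}\cos\psi\,dy=O(r+\kappa)=O(\kappa)$. ∎

**Priors.** Let $\mu_0$ and $\mu_1$ be the laws of $\xi-L/2$, where $\xi\sim\mathrm{Bin}(L,\frac12)$ is conditioned to be even or odd, respectively. For any function $G$,
$$\int G\,d(\mu_0-\mu_1)=2^{1-L}\sum_{i=0}^L(-1)^i\binom Li G(i-L/2).\tag{8}$$
Under hypothesis $i\in\{0,1\}$, the $\theta_j$ are independent with law $\mu_i$.

**Lemma 3 (Samples do not reveal the parity).** *Consider i.i.d. observations whose law is proportional to $q_\theta$ on each cell. Assume that the cell probabilities and the law outside $\Sigma$ do not depend on $\theta$. Assume also that each cell has expected count at most $\log N$. Then the laws of the data under the two hypotheses are at total variation distance $O(N^{-1/2})$.*

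*Proof.* Condition on which cell, if any, contains each observation. These labels have the same law under both hypotheses, and given them the cells are independent.

Suppose cell $j$ contains $k$ points. Their likelihood ratio against $\theta_j=0$ is a product $G(\theta_j)$ of $k$ factors of the form
$$e^{\theta_jr\partial_1b}\det\big(I+\theta_j(r/h)D^2b\big).$$
Each factor is entire in $\theta_j$. For small $\kappa$ it has modulus at most 2 on the complex disc $|\theta_j|\le2L$. Cauchy's estimate gives $|G^{(L)}|\le L!\,L^{-L}2^k\le2^k$ on $[-L/2,L/2]$.

The sum in (8) is an $L$-th finite difference with unit step, so it is at most $2^k$ in modulus. The cell therefore contributes at most $2^{k-L}$ to the total variation distance. Its count is binomial with mean at most $\log N$, so $\mathbb E2^k\le N$. Summing over the cells gives $h^{-d}N2^{-L}\lesssim N^{2-4\log2}\le N^{-1/2}$. ∎

**Proof of Theorem 2.** **Step 1: a functional that separates the hypotheses.** Fix $\omega\in C_c^\infty(0,\log2)$ with integral 1. Put
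$$\zeta(s)=\frac{\omega(s)\sin(s/r)}{\lambda(s)},\qquad\Lambda(\theta)=\int\Gamma_\theta'\,\zeta\,ds=-\int\Gamma_\theta\,\zeta'\,ds .$$
We have $\zeta'=\omega\cos(s/r)/(r\lambda)+O(1)$. Now insert Lemma 2.

The term $K$ gives a number $\Lambda_0$ independent of $\theta$. The term $\lambda R_\theta$ gives $\int(\lambda R_\theta)'\zeta\,ds=O(r^2)$, by two integrations by parts. The remainder gives $O(\kappa^3r)$. For the ripple, use
$$\int\cos(p+\tau s/r)\cos(s/r)\,\omega(s)\,ds=\tfrac12\cos p+O(r),$$
which holds uniformly in $p$. Altogether,
$$\Lambda(\theta)=\Lambda_0+\frac{\kappa^2r}4I(\theta)+O(\kappa^3r+r^2),\qquad I(\theta)=\int_\Sigma\cos\Big(\frac{\partial_1b_\theta}r\Big)e^{y_1}dy.\tag{9}$$

Since 4 divides $L$, formula (8) gives $\int\cos(t\vartheta)\,d(\mu_0-\mu_1)(\vartheta)=2\sin^L(t/2)$. This is non-negative for all $t$ and equals 2 at $t=\pi$. Hence
$$\mathbb E_0I-\mathbb E_1I\ge\eta_0:=2e^{-3}\,\mathrm{vol}\{\partial_1b=\pi\}>0 .$$
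Under either hypothesis, $I$ is a sum of $h^{-d}$ independent terms bounded by $h^d$. Its variance is therefore at most $h^d$.

Fix $\kappa$ small and then $N_0$ large, so that the error in (9) is at most $\eta_0\kappa^2r/32$. By Chebyshev's inequality, there is a threshold with the following property. With probability at least $0.9$, $\Lambda$ exceeds it by $\eta_0\kappa^2r/16$ under hypothesis 0, and falls below it by the same amount under hypothesis 1.

Suppose an estimator had expected error below a tenth of this margin for all $\theta$. By Markov's inequality, it would give a test whose two error probabilities are at most $0.2$. So for any data covered by Lemma 3, every estimator $\hat\Lambda$ satisfies
$$\sup_\theta\mathbb E|\hat\Lambda-\Lambda(\theta)|\gtrsim r.\tag{10}$$

**Step 2: from potentials to $\Lambda$.** Let $g$ be an estimator. By Lemma 1, clipping it to $[-M,0]$ does not increase its error, so we do this. By (1), $\Gamma_\theta'(s)=w\int f_w\,d\mathbb Q$ for almost every $s$. The function $G=\int\zeta(s)\,w\,g_w\,ds$ therefore satisfies
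$$\Big|\int G\,d\mathbb Q-\Lambda\Big|\lesssim\mathrm{Err}_W(g),\qquad|G|\lesssim W,\qquad\int|G|\,d\mathbb Q\lesssim1+\mathrm{Err}_W(g).$$
The last bound uses Lemma 1 again.

For a hidden source, $\mathbb Q$ is known, and we take $\hat\Lambda=\int G\,d\mathbb Q$. For a hidden target, let $\hat\Lambda$ be the average of $G$ over $m$ additional samples from $\mathbb Q$. Its conditional variance is $O\big((1+\mathrm{Err}_W(g))/N\big)$. In both cases,
$$\mathbb E|\hat\Lambda-\Lambda|\lesssim\mathbb E\,\mathrm{Err}_W(g)+N^{-1/2}.$$

Only one of the two measures depends on $\theta$. After undoing the known shift and the map $A$, its samples satisfy the assumptions of Lemma 3: the expected cell counts are at most $2e^{-2}Nh^d\le\log N$. So (10) applies. Finally, $r\asymp N^{-1/d}(\log N)^{-1+1/d}$, and $N^{-1/2}=o(r)$ for $d\ge3$. ∎

**Bibliographical remark.** Testing between priors with matching moments is a standard method, see [10], and was applied to Wasserstein distances in [12]. The even and odd binomial laws are a classical such pair. The function $\varphi$ is a two-scale ansatz of the kind used in periodic homogenization. The new step is to make the hidden parameter the phase of an oscillation of the cost curve.

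**Proof of Corollary 2.** Keep $\mathbb P$ and $\nu$. Let $\mathbb Q_s$ be the shift by $7e_1$ of
$$e^s\nu|_{\{y_1\le-1\}}+(1-e^{s-1})\,\mathrm{Leb}|_{[-1,0]\times[0,1]^{d-1}}.$$
Its density is bounded above and below. Replace $S$ by the increasing rearrangement of $\rho$ onto the displayed measure with $\rho$ in place of $\nu$. This changes $S$ only on $\{z_1>-1+s\}$, where now $\partial_1S_1=e^{z_1}/(1-e^{s-1})>1/2$. So (4) still holds.

The proof of Lemma 2 then applies to $\Gamma_\theta(s)=\mathrm{Cost}_1(\mathbb P,\mathbb Q_s)$. Indeed, $(X,Y)$ couples $\mathbb P$ and $\mathbb Q_s$, and (7) gives the dual bound without truncation. Hence (9) and (10) hold.

Let $f_s$ be the normalized potential for $(\mathbb P,\mathbb Q_s)$, so that $|f_s|\le M$. By duality, $\Gamma_\theta$ is Lipschitz and $\Gamma_\theta'(s)=\int f_sk_s\,d\mathbb Q_s$ for almost every $s$. Here $k_s=d(\partial_s\mathbb Q_s)/d\mathbb Q_s$ is a known bounded function. It equals $1$ on the first part of $\mathbb Q_s$ and $-e^{s-1}/(1-e^{s-1})$ on the second.

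Given an estimator of the potential, clip it to $[-M,M]$ and run it for every $s$. For a hidden source, integrate the result against the known measure $\zeta(s)k_s\,d\mathbb Q_s\,ds$.

For a hidden target, take as data $2N$ samples from $\nu$ conditioned on $\{y_1\le-1\}$. Their expected cell counts are at most $2e^{-1}Nh^d\le\log N$. For each $s$, shift them by $7e_1$ and replace each, with probability $1-e^{s-1}$, by a uniform point of the second part. This produces $2N$ samples from $\mathbb Q_s$. Use half for the estimator and half for the integral.

In both cases, worst-case risk $\mathcal R$ for the potential gives $\mathbb E|\hat\Lambda-\Lambda|\lesssim\mathcal R+N^{-1/2}$. Now apply (10). ∎

### B.3 The upper bound

We use Bronshtein's theorem [2]. Consider the convex functions on a box in $\mathbb R^d$ whose values and Lipschitz constants are uniformly bounded. This class has $\delta$-nets in the uniform norm of log-cardinality $O(\delta^{-d/2})$.

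**Lemma 4 (Chaining on small supports).** *Let $d\ge5$, $1\le W\le m$ and $t=(W/m)^{2/d}$. Let $\mathcal G$ be a class of non-negative continuous functions bounded by $O(1)$, with uniform $2^{-j}$-nets of log-cardinality $O(2^{jd/2})$. There is a random variable $Z$ with $\mathbb EZ=O(1)$ such that every $g\in\mathcal G$ with $\mathbb Q_m(g>0)\le1/W$ satisfies*
$$\int(g-4t)_+\,d\mathbb Q\le\int g\,d\mathbb Q_m+O(Zt/W).$$

*Proof.* Choose $J\ge0$ with $t\le2^{-J}<2t$. Let $\bar g_j$ be a net point within $2^{-j}$ of $g$. Put $g_j=(\bar g_j-2^{-j})_+$ and $g_{-1}=0$. Then $(g-2^{1-j})_+\le g_j\le g$.

The increment $D_j=g_j-g_{j-1}$ is $O(2^{-j})$ and ranges over $\exp(O(2^{jd/2}))$ functions. The set $E_j=\{D_j\ne0\}$ is contained in $\{g>0\}$.

For a fixed function $k$ with $|k|\le\mathbf 1_E$, Bernstein's inequality gives
$$\Big|\int k\,d(\mathbb Q-\mathbb Q_m)\Big|\lesssim\sqrt{\mathbb Q(E)x/m}+x/m$$
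with probability at least $1-2e^{-x}$. Apply it with $x=z2^{jd/2}$ to all the functions $\mathbf 1_{E_j}$ and $D_j/\|D_j\|_\infty$, for $j\le J$ and $D_j\not\equiv0$. For large $z$, a union bound shows that all these inequalities hold with probability $1-O(e^{-z})$. Let $Z$ be the least $z\ge1$ for which they all hold. Then $\mathbb EZ=O(1)$.

For $j\le J$ we have $2^{jd/2}\le m/W$. If $\mathbb Q_m(g>0)\le1/W$, the inequality for $\mathbf 1_{E_j}$ gives $\mathbb Q(E_j)\lesssim Z/W$. The inequalities for the increments then give
$$\Big|\int g_J\,d(\mathbb Q-\mathbb Q_m)\Big|\lesssim\frac Z{\sqrt{Wm}}\sum_{j=0}^J2^{j(d/4-1)}\lesssim\frac{Zt}W ,$$
where we used $d>4$. Finally, $(g-4t)_+\le g_J\le g$. ∎

**Proof of Theorem 3.** Let $\hat J_w$ be the empirical dual objective and $f$ its chosen maximizer. By Lemma 1, $f$ vanishes somewhere, so $\min c\le f^c\le\max c$. Formula (2) gives $\hat f_w\ge f$ and $\hat f_w^c\ge f^c$. Hence $\hat f_w$ also maximizes $\hat J_w$, and Lemma 1 yields $\mathbb Q_m(\hat f_w<0)\le1/W$.

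We can write $\hat f_w=\min(0,\frac12|y|^2-\psi_1)$ and $\hat f_w^c=\frac12|x|^2-\psi_2$. The functions $\psi_1,\psi_2$ are convex, with values and Lipschitz constants $O(1)$ on a box containing $\mathcal X\cup\mathcal Y$.

By Bronshtein's theorem, Lemma 4 applies to $-\hat f_w$. It also applies to a sufficiently large constant minus $\hat f_w^c$, with $(\mathbb P,n,1)$ in place of $(\mathbb Q,m,W)$. Call the two random variables $Z$ and $Z'$. Since $-g_w=(-\hat f_w-4t)_+$, $g_w^c\ge\hat f_w^c-4t$ and $w\le2W$, we obtain
$$J_w(g_w)\ge\hat J_w(\hat f_w)-O\big(Zt+Z'n^{-2/d}\big).$$
Moreover, $\mathbb E\hat J_w(\hat f_w)\ge\mathbb E\hat J_w(f_w)=\mathsf C(w)$. So the expected gap is $O(N^{-2/d})$. Corollary 1 and Jensen's inequality give $\mathbb E\,\mathrm{Err}_W(g)\lesssim N^{-1/d}$. ∎

**Bibliographical remark.** The use of the entropy of convex functions for empirical OT follows [3, 11]. The extension in (2) is the transform from the proof of [1, Theorem 4]. Thresholding keeps the chaining on sets of mass $O(1/W)$, which improves the direct bound $Wm^{-2/d}$ to $(W/m)^{2/d}$.
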